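# Projector-based Measurement Design with Competitive Guarantees in Rows and Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

*Projected gradient descent recovers signals from the range of a generator when the measurement matrix has restricted eigenvalues $\alpha,\beta$ with $\beta/\alpha<2$. We show how to learn a matrix that competes with the best such design, using only training signals and a $\delta$-approximate projector. Suppose an unknown matrix with $m$ orthonormal rows meets the condition with a fixed margin on a range of diameter $D$. We learn $O(m+\log(1/\varepsilon)+\log\log(D^2/\delta))$ orthonormal rows from which a fresh signal is recovered with probability $1-\varepsilon$. Convergence is linear, and the squared error under noise $v$ is $O(\|v\|^2/\alpha+\delta\log(2m/\alpha))$. Training takes $O(m/(\alpha^2\varepsilon))$ signals and polynomial time per signal. Given also a least-squares solver over the range, the method applies at every condition number, with logarithmic losses. Two lower bounds explain the hypotheses. In dimension $n$, designs computed from sampled signals alone can need $\Omega(n/\log n)$ times more sensing energy, even with $2^n$ samples. At every condition number above 2, methods limited to polynomially many samples and projections can lose a polynomial factor.*

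## 1. Introduction

In compressive imaging, a signal $x^*\in\mathbb R^n$ is observed through
$$y=Ax^*+v,\qquad A\in\mathbb R^{m\times n},\quad m\ll n,$$
where $v$ is noise. A sensor has two budgets: the number of rows $m$ and the energy $\|A\|_F^2$, which governs robustness to noise. Following Bora et al. [2], we assume that $x^*$ lies in the range $S$ of a generator. We ask how this knowledge should determine $A$.

Building on Shah and Hegde [3], Raj, Li and Bresler [1] train a projector onto $S$ independently of $A$ and use it in network-based projected gradient descent (NPGD). They prove linear convergence when the condition number of $A$ on the secants of $S$ is below 2. They then pose the problem of designing such an $A$, and propose the principal components of sampled secants as a heuristic. The usual alternative is a Gaussian matrix. It preserves distances to a given point with few rows when $S$ has small doubling dimension [4], but it spreads its energy over all $n$ directions.

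The closest design guarantees require an explicit list of secants. NuMax [5] minimizes energy over such a list by semidefinite programming. Gaussian rank reduction [8] then gives a number of rows logarithmic in the length of the list, and ADAGIO [7] combines principal and random rows. If $m$ orthonormal rows capture a fraction $\alpha$ of the energy of every listed secant, the convex program of Grant, Hegde and Indyk [6] retains a comparable fraction with $O(m/\alpha)$ rows. For a generator, however, a list that covers $S$ can be exponentially long in the latent dimension. Other approaches train $A$ through an unrolled decoder [9], choose measurements from posterior samples [10], or place sensors by Christoffel sampling [11]. To our knowledge, none has a polynomial-time guarantee relative to the best matrix.

We give such a guarantee by using the projector during design. The number of rows is governed by the doubling dimension of $S$, and the energy matches that of any well-conditioned matrix, however many rows it has (Theorem 1). For the design problem of [1], this gives $O(m)$ orthonormal rows plus logarithmic terms, with no factor $1/\alpha$ and no list of secants (Corollary 1). The guarantee is for a fresh random signal. We do not claim that the learned matrix is well conditioned on every secant. Theorems 2 and 3 show that sampled secants cannot replace the projector, and that with a projector alone the constant 2 cannot be raised.

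The matrix update is a perceptron step of the kind used in online metric learning [12]. Training on states that an algorithm itself visits is familiar from imitation learning [13], and chaining through noisy copies of a point appears in generalization theory [14], following [15]. The new step is to let the projector produce the chain. Its links are then secants that the designer can test, so a failure caused by having few rows yields a valid update.

## 2. Problem Formulation

Let $S\subset\mathbb R^n$ be compact with diameter at most $D$, and let $\mu$ be any distribution on $S$. A *secant* is a difference of two points of $S$. As in [1], a matrix $A_\star$ satisfies the restricted eigenvalue constraint $REC(S,\alpha_\star,\beta_\star)$ if
$$\alpha_\star\|s\|^2\le\|A_\star s\|^2\le\beta_\star\|s\|^2\quad\text{for all secants }s.$$
We rescale the upper constant to 1 and allow a slack $\delta\in(0,D^2]$.

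**Definition 1 (Attainable budget).** Let $0<\alpha\le1\le\lambda\le\tau$. The triple $(\alpha,\tau,\lambda)$ is *attainable* if some matrix $A_\star$, with any number of rows, has $\|A_\star\|_F^2\le\tau$, $\|A_\star\|^2\le\lambda$ and
$$\alpha\|s\|^2-\delta\le\|A_\star s\|^2\le\|s\|^2+\delta\quad\text{for all secants }s.\tag{1}$$

**Definition 2 (Doubling dimension).** The set $S$ has doubling dimension at most $k$, where $k\ge1$, if every $S\cap B(x,R)$ with $x\in S$ is covered by at most $2^k$ closed balls of radius $R/2$ centered in $S$.

The designer knows $D,k,\delta$ and an attainable triple, but not $A_\star$. It can sample from $\mu$ and evaluate a Borel map $P:\mathbb R^n\to S$, such as the trained projector of [1]. It can also simulate the noise, whose law may depend in any fixed way on $(A,x^*)$.

We consider two decoders. NPGD starts at $x_0=P(0)$ and computes
$$x_{t+1}=P\big(x_t+A^T(y-Ax_t)\big),\qquad 0\le t<T.\tag{2}$$
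A *solver*, as in [2], is any procedure that returns some $\hat x\in S$ in an attempt to minimize $\|y-A\hat x\|$.

## 3. Proposed Method

We learn a matrix $M$ in the convex set
$$\mathcal M=\{M:\ 0\preceq M\preceq\lambda I,\ \operatorname{tr}M\le\tau\}$$
and measure with $A=\Phi M^{1/2}$, where $\Phi\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1/m)$ entries. Write $\|s\|_M^2=s^TMs$. Fix $\gamma\in(0,1/2]$ and put $\eta=\gamma/400$.

### 3.1 Decoder-based Secants

Call a secant $s$ *violated* if
$$\|s\|_M^2>(1+\eta)\|s\|^2+\delta\quad\text{or}\quad\|s\|_M^2<(1-\eta)\alpha\|s\|^2-\delta.\tag{3}$$
Such a secant separates $M$ from $A_\star^TA_\star$. We look for one among the points that the decoder visits on a training signal.

### 3.2 Projector-based Probes

A decoding failure need not expose a violated secant among these points. They depend on $\Phi$, so $\Phi$ may distort their differences. Doubling dimension alone does not exclude this at our number of rows, because $M$ may greatly stretch short secants that have never been tested.

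We therefore test more secants. Put
$$H=\lfloor\log_2(D/\sqrt\delta)\rfloor,\qquad r_i=2^{-i}D,\qquad\sigma_i=r_i/\sqrt k.$$
The *probes* of $z\in S$ are
$$z^{(i)}=P(z+\sigma_ig_i),\qquad 0\le i\le H,$$
with independent $g_i\sim\mathcal N(0,I_n)$.

## 4. Theoretical Study

### 4.1 Convergence Analysis

**Algorithm 1 (Projector-based design).** Start with $M=0$ and repeat for $N$ rounds:

1. Draw a fresh $\Phi$ and set $A=\Phi M^{1/2}$.
2. Draw $x^*\sim\mu$ and $v$, and run the decoder on $y=Ax^*+v$.
3. List $x^*$ and the decoder's points, namely $x_0,\dots,x_T$ or $\hat x$. Draw independent probes for every entry.
4. If a difference $s$ of two listed points or probes is violated, choose one and set
$$M\leftarrow\Pi_{\mathcal M}\big(M\mp\eta\alpha\,ss^T/\|s\|^2\big).$$
The sign is minus in the first case of (3) and plus in the second. Here $\Pi_{\mathcal M}$ is the Frobenius projection.

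Return the matrix $A$ of a uniformly random round.

A round uses one decoder run, at most $(T+2)(H+1)$ probes, one eigendecomposition, and a number of further arithmetic operations polynomial in $n,m,T,H$.

**Definition 3 (Fault).** The *reference point* of a call $P(w)$ is $x^*$ for an NPGD step and $z$ for a probe of $z$. A call with reference point $x$ is a *fault* if
$$\|w-P(w)\|^2>\|w-x\|^2+\delta.$$
A solver call is a fault if $\|y-A\hat x\|^2>\|v\|^2+\delta$. Let $\varphi$ be the expected fraction of rounds containing a fault.

A $\delta$-approximate projector in the sense of [1] satisfies $\|w-P(w)\|^2\le\operatorname{dist}(w,S)^2+\delta$ for all $w$, so it never faults. Neither does a solver that minimizes the squared residual to within $\delta$. For other networks, faults can be counted during training.

**Theorem 1.** *There is a constant $C_\gamma$, depending only on $\gamma$, with the following property. Let $S$ have doubling dimension at most $k$, let $(\alpha,\tau,\lambda)$ be attainable, and let $\varepsilon\in(0,1)$. Run Algorithm 1 with*
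$$m=\Big\lceil C_\gamma\Big(k\log\frac2\alpha+\log\frac{H+2}{\varepsilon}\Big)\Big\rceil,\qquad N=\Big\lceil\frac{4\tau\lambda}{\varepsilon\eta^2\alpha^2}\Big\rceil.$$
*For a fresh signal $x^*\sim\mu$ with noise $v$, put*
$$\Delta=\frac{C_\gamma}{\alpha}\Big(\|v\|^2+\delta\log\frac{2\tau}{\alpha}\Big).$$
*With probability at least $1-\varepsilon-2\varphi$ over training and testing,*
$$\|A\|_F^2\le(1+\gamma)\tau,\qquad\|A\|\le2\sqrt\lambda+\sqrt{\tau/m},\tag{4}$$
*and the decoder used in training satisfies the following.*

*(a) If it is NPGD and $\alpha\ge\frac12+\gamma$, then $\|x_t-x^*\|^2\le\max\{(1-\gamma)^tD^2,\Delta\}$ for all $t\le T$.*

*(b) If it is a solver, then $\|\hat x-x^*\|^2\le\Delta$, with no restriction on $\alpha\in(0,1]$.*

*Proof.* See Appendix A. ∎

Neither $m$ nor $N$ depends directly on $n$. Moreover, $m$ does not depend on $\tau$, $\lambda$ or the number of rows of $A_\star$.

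### 4.2 Comparison with the Best Measurement Matrix

**Lemma 1.** *If a matrix with $m_\star$ rows satisfies $REC(S,\alpha_\star,\beta_\star)$, then $S$ has doubling dimension at most $m_\star\log_2(1+4\sqrt{\beta_\star/\alpha_\star})$.*

*Proof.* Take a maximal $R/2$-separated subset of $S\cap B(x,R)$. Its image is $\sqrt{\alpha_\star}R/2$-separated and lies in a ball of radius $\sqrt{\beta_\star}R$ in $\mathbb R^{m_\star}$. Comparing volumes bounds its size by $(1+4\sqrt{\beta_\star/\alpha_\star})^{m_\star}$. ∎

**Corollary 1.** *Let $P$ be a $\delta$-approximate projector. Suppose some matrix with $m_\star$ orthonormal rows satisfies $REC(S,\alpha_\star,\beta_\star)$, where $\beta_\star\le1$ and $\alpha_\star/\beta_\star\ge\frac12+\gamma$. Given these parameters and $O_\gamma(m_\star/(\alpha_\star^2\varepsilon))$ training signals, one can learn a matrix $Q$ with*
$$O_\gamma\big(m_\star+\log((H+2)/\varepsilon)\big)$$
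*orthonormal rows and a preconditioner $B$ with the following property. With probability at least $1-\varepsilon$, NPGD with matrix $BQ$ and data $B(Qx^*+v)$ satisfies, for all $t\le T$,*
$$\|x_t-x^*\|^2\le(1-\gamma)^tD^2+O_\gamma\Big(\frac{\|v\|^2}{\alpha_\star}+\delta\log\frac{2m_\star}{\alpha_\star}\Big).$$

*Proof.* Use $k=3m_\star$, $\alpha=\alpha_\star/\beta_\star$, $\lambda=1/\beta_\star$ and $\tau=m_\star/\beta_\star$. Factor each $A$ as $BQ$ by Gram–Schmidt, so that $\|B\|=\|A\|$. The effective noise $Bv$ has a law depending on $A$, which is allowed. Since $m\ge m_\star$, (4) gives $\|Bv\|^2\le9\|v\|^2/\beta_\star$. Apply Theorem 1(a) with $\varphi=0$. ∎

Part (b) allows a wider comparison. Suppose a matrix $A_\star$ with $m_\star$ rows and an arbitrary decoder achieve error at most $\|v\|/\sqrt{\alpha_\star}$ for all $x^*\in S$ and all $v$. Decoding the midpoint of two noiseless measurements shows that $\|A_\star s\|^2\ge\alpha_\star\|s\|^2$ on secants. Thus $A_\star$ satisfies the REC with some ratio $\kappa$. Given a projector and a solver that never fault, Theorem 1(b) matches its energy and noise amplification up to constants, apart from the $\delta$ term. By Lemma 1, it uses $O_\gamma(m_\star\log^2(2\kappa)+\log((H+2)/\varepsilon))$ rows.

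### 4.3 Limits of Measurement Design

In this subsection $v\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. The designer may use any number of rows, and probabilities include the draw of the instance.

**Theorem 2.** *For all $n\ge3$ and $N_0\ge1$ there is a random pair $(S,\mu)$ with the following properties.*

1. *$S$ is the range of a piecewise linear generator with two latent variables, and two orthonormal rows satisfy $REC(S,0.99,1)$.*
2. *If $A$ is computed from $N_0$ samples of $\mu$ alone and $\|A\|_F^2\le\sigma^2(n-1)/100$, then every decoder, even one that knows $S$, achieves error below 1 with probability at most $0.6$.*

*Proof.* See Appendix B. ∎

This covers the heuristic of [1] and every other method that sees only sampled secants. The diameter of the instance is polynomial in $n$ and $N_0$. Take $N_0=2^n$, small constants $\delta,\varepsilon$, and $\sigma^2=c/\log n$ with $c$ small. With an exact projector, Algorithm 1 achieves error below 1 with probability $0.9$, in polynomial time and with energy at most 3. Designs based on samples alone need energy $\Omega(n/\log n)$.

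**Theorem 3.** *For each $\alpha\in(0,1/2)$ there are $c,p_0>0$ such that, for all integers $p\ge p_0$ and $d\ge p^2$, there is a random pair $(S,\mu)$ with the following properties.*

1. *$S$ is a finite subset of $\mathbb R^{1+q+d}$, where $q=O(p\log d)$, and the first $1+q$ coordinate rows satisfy $REC(S,\alpha,1)$.*
2. *Suppose a designer and a decoder access $(S,\mu)$ through a total of at most $e^{cp}$ samples and exact projections, and use $\|A\|_F^2\le c\sigma^2pd$. Then they achieve error below $1/2$ with probability at most $0.1$.*

*Proof.* See Appendix C. ∎

Take $\sigma^2=\alpha/(200(q+1))$. The coordinate rows have energy $q+1$, and exhaustive least squares has error at most $2\|v\|/\sqrt\alpha$. This is below $1/2$ with probability at least $0.9$. With $p=\lceil d^\theta\rceil$ and fixed $0<\theta<1/2$, any method that succeeds with at most $e^{cp}$ queries therefore needs $\Omega(n^{1-\theta}/\log^2n)$ times more energy.

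## 5. Conclusion

A projector trained without reference to the sensor suffices to design the sensor. For condition numbers bounded below 2, the learned matrix competes with every REC design in both rows and energy, in the sense of recovering a random signal. Samples alone do not suffice, and above 2 neither do polynomially many projections. We have not settled the endpoint 2 or whether the logarithm multiplying $\delta$ is needed. The constants are not optimized, and the method has not been tested experimentally.

## A. Appendix: Proof of Theorem 1

The letter $C$ denotes absolute constants. We use four standard facts [16].

- **Concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $Lt$ with probability at most $e^{-t^2/2}$.
- **Dudley's inequality.** Under Definition 2, $\mathbb E\sup_{x\in S\cap B(z,R)}\langle g,x-z\rangle\le CR\sqrt k$ for $z\in S$.
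- **Chevet's inequality.** $\mathbb E\|\Phi M^{1/2}\|\le\sqrt{\|M\|}+\sqrt{\operatorname{tr}M/m}$.
- **Chi-square tails.** Call $\xi$ *$t$-distorted* if $\big|\|A\xi\|-\|\xi\|_M\big|>t\|\xi\|_M$. For fixed $\xi$ and $M$, this has probability at most $2e^{-mt^2/2}$.

### A.1 Accuracy of a Probe

**Lemma 2.** *Let $z\in S$, $\sigma>0$ and $u\ge0$. With probability at least $1-e^{-u}$, either the call $P(z+\sigma g)$ with reference point $z$ is a fault, or*
$$\|P(z+\sigma g)-z\|^2\le C\sigma^2(k+u)+2\delta.$$

*Proof.* Put $h=P(z+\sigma g)-z$. If there is no fault, then $\|h\|^2\le2\sigma\langle g,h\rangle+\delta$. Let $R_i=2^iC_1\sigma\sqrt{k+u}$. Except with probability $\sum_{i\ge1}e^{-u-i}\le e^{-u}$, Dudley's inequality and concentration give, for all $i\ge1$,
$$\sup_{x\in S\cap B(z,R_i)}\langle g,x-z\rangle\le R_i\big(C\sqrt k+\sqrt{2(u+i)}\big)\le\frac{R_{i-1}^2}{4\sigma}.$$
The last inequality holds for a large absolute constant $C_1$. If $R_{i-1}<\|h\|\le R_i$, it follows that $\|h\|^2\le\|h\|^2/2+\delta$. Hence $\|h\|\le R_0$ or $\|h\|^2\le2\delta$. ∎

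### A.2 Probes Detect Distortion

Put $\zeta=\eta\sqrt\alpha$ and $\Delta_0=C_\gamma\alpha^{-1}\delta\log(2\tau/\alpha)$.

**Lemma 3.** *Fix $M\in\mathcal M$ and $x^*\in S$, and write $S_R=S\cap B(x^*,R)$. There is an event $\mathcal G$ for $\Phi$, of probability at least $1-\varepsilon/2$, on which (4) and the following statement hold.*

*Let $R=r_a$ with $0\le a\le H$ and $R^2\ge\Delta_0$, and let $z,z'\in S_R$. With probability at least $5/6$ over independent probes of $z$ and $z'$, either a probe is a fault, or the secant between $z$ or $z'$ and one of its probes is violated, or*
$$\big|\|A(z-z')\|-\|z-z'\|_M\big|\le\eta\|z-z'\|_M+\zeta R.\tag{5}$$

The statement holds for all $z,z'$ on the same event, so these points may depend on $\Phi$.

*Proof.* **Step 1: change of measure.** Fix $a\le i\le H$, noise levels $\sigma,\sigma'\ge\sigma_i$ and $t>0$. Write $j=i-a$. For a given $\Phi$, let $\pi(z,z')$ be the probability over independent $g,g'$ that
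$$P(z+\sigma g)-P(z'+\sigma'g')$$
is $t$-distorted. For deterministic points $c,c'$, we have $\mathbb E_\Phi\,\pi(c,c')\le2e^{-mt^2/2}$.

Cover $S_R$ by at most $2^{kj}$ balls of radius $r_i$, and let $c,c'$ be centers of balls containing $z,z'$. The likelihood ratio of $(z+\sigma g,z'+\sigma'g')$ with respect to $(c+\sigma g,c'+\sigma'g')$ has second moment
$$\exp\big(\|z-c\|^2/\sigma^2+\|z'-c'\|^2/\sigma'^2\big)\le e^{2k}.$$
By Cauchy–Schwarz, $\pi(z,z')^2\le e^{2k}\pi(c,c')$. Summing over pairs of centers and applying Markov's inequality gives, for $\vartheta>0$,
$$\Pr_\Phi\Big[\sup_{z,z'\in S_R}\pi(z,z')>\vartheta\Big]\le2\vartheta^{-2}e^{2k(j+1)-mt^2/2}.\tag{6}$$

**Step 2: the event.** Choose an integer $j_0\ge1$ with $j_0=O(\log(2/\zeta))$, so that $j_02^{-j_0}$ is at most a sufficiently small absolute multiple of $\zeta$. For each $a\in\{0,\dots,H\}$, put $R=r_a$ and
$$b=\min\{a+j_0,H\},\qquad L=\big\lceil\log_2\big(2R\sqrt{\tau/\delta}\big)\big\rceil.$$
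Require the following.

- **(G1)** The supremum in (6) is at most $1/100$ for $i=b$, $\sigma=\sigma'=\sigma_b$ and $t=\eta$.
- **(G2)** For each $a<i\le H$, it is at most $2^{-j}/100$ for $\sigma=\sigma_i$, $\sigma'=\sigma_{i-1}$ and $t=\sqrt j$.
- **(G3)** In a fixed cover of $S_{2R}$ by at most $2^{kL}$ balls of radius $\sqrt{\delta/\tau}$, no difference of two centers is $\sqrt L$-distorted.

Condition (G3) fails with probability at most $2\cdot4^{kL}e^{-mL/2}$. Our choice of $m$ ensures $m\ge C\eta^{-2}kj_0$. By (6), the total failure probability for one value of $a$ is therefore at most $Ce^{-m\eta^2/4}$.

Also require (4). Both norms of $A$ are $\sqrt{\lambda/m}$-Lipschitz functions of the standard Gaussian entries of $\sqrt m\,\Phi$. Since $\mathbb E\|A\|_F\le\sqrt\tau$ and $(1+\eta)^2\le1+\gamma$, concentration and Chevet's inequality bound the failure probability of (4) by $2e^{-m\eta^2/2}$.

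Let $\mathcal G$ be the intersection of all these requirements. Then $\Pr[\mathcal G^c]\le C(H+2)e^{-m\eta^2/4}\le\varepsilon/2$.

**Step 3: the chain.** Fix $\Phi\in\mathcal G$ and $z,z'\in S_R$. Apply Lemma 2 to both points, with $u=6+i-a$ at levels $a\le i<H$ and $u=6$ at level $H$. The total failure probability is below $0.02$. Conditions (G1) and (G2) show that, except with a further probability $0.03$:

- $z^{(b)}-z'^{(b)}$ is not $\eta$-distorted;
- for $a<i\le H$, neither $z^{(i)}-z^{(i-1)}$ nor $z'^{(i)}-z'^{(i-1)}$ is $\sqrt{i-a}$-distorted.

Assume these conclusions, and assume there is no fault or violation of the kind in the lemma. Put $w_i=\|z-z^{(i)}\|_M$. By (3), $w_i^2\le2\|z-z^{(i)}\|^2+\delta$. Since $\sqrt\delta\le r_H<2\sqrt\delta$, Lemma 2 gives
$$w_{a+j}\le CR\,2^{-j}\sqrt{j+1}\quad(0\le j\le H-a),\qquad w_H\le C\sqrt\delta.$$
It also gives $\|z-z^{(H)}\|\le C\sqrt\delta\le R$, so $z^{(H)}\in S_{2R}$. Replace $z$ and $z^{(H)}$ by their centers in (G3). Using $\|A\|\le2\sqrt\tau$ and $\|M\|\le\tau$, we obtain
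$$\|A(z-z^{(H)})\|\le2\sqrt L\,(w_H+2\sqrt\delta)+4\sqrt\delta\le C\sqrt{L\delta}.$$
Summing the links yields
$$\|A(z-z^{(b)})\|+w_b\le C\sqrt{L\delta}+w_b+\sum_{i=b+1}^H(1+\sqrt{i-a})(w_i+w_{i-1})\le E,$$
where $E=C(Rj_02^{-j_0}+\sqrt{L\delta})$. Indeed, either $b=a+j_0$, or $b=H$ and the sum is empty. The same bound holds for $z'$.

Since $z^{(b)}-z'^{(b)}$ is not $\eta$-distorted, the left side of (5) is at most $\eta\|z-z'\|_M+4E$. The first term of $4E$ is at most $\zeta R/2$ by the choice of $j_0$.

For the second term, put $X=R/\sqrt\delta$, so that $L\le\log_2(4X\sqrt\tau)$. The function $X^2/\log_2(4X\sqrt\tau)$ increases for $X\ge1$. At $X^2=\Delta_0/\delta$ it is at least $C_\gamma/(C\alpha\log C_\gamma)$. For large $C_\gamma$, the second term is thus also at most $\zeta R/2$. ∎

### A.3 Failures Produce Updates

Say that a round *fails* if (4) or the relevant conclusion (a) or (b) is false for its own $A,x^*,v$. Condition on everything in a round except its probes.

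**Claim.** *If $\mathcal G$ holds and the round fails, then it contains an update or a fault with conditional probability at least $1/2$.*

*Proof for (a).* Since $\|x_0-x^*\|\le D$, some step has errors $e=x_t-x^*$ and $e'=x_{t+1}-x^*$ with
$$\rho^2:=\|e'\|^2>\max\{(1-\gamma)\|e\|^2,\Delta\}.$$
Let $R$ be the smallest $r_a$ that is at least $\max\{\|e\|,\rho\}$. We have $\rho>r_H$ and $\|e\|\le\sqrt2\rho$, so $\rho\le R\le3\rho$. With probability at least $1/2$, the conclusion of Lemma 3 holds for all three pairs among $x^*,x_t,x_{t+1}$. Suppose it does, and suppose there is no update or fault. We derive a contradiction.

Each $s\in\{e,e',e'-e\}$ has $\|s\|\le2.5\rho$. Since $\delta\le\eta\rho^2$ and $s$ is not violated, $\|s\|_M\le3\rho$. By (5), $\big|\|As\|-\|s\|_M\big|\le6\eta\rho$, and hence $\big|\|As\|^2-\|s\|_M^2\big|\le42\eta\rho^2$. Using (3) again, with $\theta=50\eta=\gamma/8$, we get
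$$\alpha\|s\|^2-\theta\rho^2\le\|As\|^2\le\|s\|^2+\theta\rho^2.\tag{7}$$

The remaining calculation is a noisy form of the one in [1]. The NPGD step is not a fault, so
$$\|e'\|^2\le2\langle e',e\rangle-2\langle Ae',Ae\rangle+2\langle Ae',v\rangle+\delta.$$
Polarization turns this into
$$\|Ae'\|^2\le\big(\|e\|^2-\|Ae\|^2\big)+\big(\|A(e'-e)\|^2-\|e'-e\|^2\big)+2\langle Ae',v\rangle+\delta.$$
Apply (7) and $2\langle Ae',v\rangle\le\theta\|Ae'\|^2+\|v\|^2/\theta$ to obtain
$$(\alpha-2\theta)\rho^2\le(1-\alpha)\|e\|^2+2\theta\rho^2+\|v\|^2/\theta+\delta.$$
Because $\alpha\ge\frac12+\gamma$, we have $(1-\alpha)\|e\|^2\le\rho^2/2$. Thus $\gamma\rho^2/2\le8\|v\|^2/\gamma+\delta$, which contradicts $\rho^2>\Delta$.

*Proof for (b).* Let $e=\hat x-x^*$ and $\rho=\|e\|$, so that $\rho^2>\Delta$. Choose $R=r_a\in[\rho,2\rho)$. Suppose the conclusion of Lemma 3 holds for $(\hat x,x^*)$ and there is no update or fault. Then (3) gives $\|e\|_M\ge0.9\sqrt\alpha\rho$, and (5) gives $\|Ae\|\ge\sqrt\alpha\rho/2$. The solver did not fault, so $\|Ae\|\le2\|v\|+\sqrt\delta$. This contradicts $\rho^2>\Delta$. ∎

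### A.4 Counting Updates

Put $M_\star=A_\star^TA_\star\in\mathcal M$. Write an update as $\Pi_{\mathcal M}(M-\eta\alpha U)$, where $U=\pm ss^T/\|s\|^2$. Comparing (1) with (3) gives $\langle M-M_\star,U\rangle>\eta\alpha$. Since $\|U\|_F=1$ and projection onto $\mathcal M$ is nonexpansive, each update decreases $\|M-M_\star\|_F^2$ by at least $\eta^2\alpha^2$. Initially this quantity is at most $\tau\lambda$. There are therefore at most $K=\tau\lambda/(\eta\alpha)^2$ updates.

In each round, $\Phi$ is independent of $(M,x^*)$. Lemma 3 and the Claim give
$$\Pr[\text{failure}]\le\varepsilon/2+2\Pr[\text{update}]+2\Pr[\text{fault}].$$
The average over rounds is at most $\varepsilon/2+2K/N+2\varphi\le\varepsilon+2\varphi$. Given the matrix of a round, a fresh pair $(x^*,v)$ has the same law as that round's training pair. This average is therefore the failure probability of the returned matrix. ∎

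## B. Appendix: Proof of Theorem 2

Put $d=n-1$, $L=20N_0^2$, $\omega=20N_0d$ and $W=20\omega$. Draw $u$ uniformly from the unit sphere of $\mathbb R^d$. Independently, draw $f_1,\dots,f_L$ uniformly from the ball of radius $\omega$. Let $f$ be the piecewise linear function with $f(iW)=f_i$, which is $0.1$-Lipschitz. Define
$$G(t,b)=(t,f(t)+bu),\qquad t\in[W,LW],\quad b\in[-1,1].$$
Let $S$ be the range of $G$, and let $\mu$ be uniform on the points $G(iW,\pm1)$.

Let $A_\star$ have rows $(1,0)$ and $\bar u=(0,u)$. The component of a secant $s$ orthogonal to these rows has norm at most $0.1|s_1|\le0.1\|A_\star s\|$. This proves the first assertion.

The training indices $i$ are distinct except with probability at most $N_0^2/L=0.05$. Shifting the uniform law on the ball by a unit vector changes it by at most $1-(1-1/\omega)^d\le d/\omega$ in total variation. Hence the joint law of $u$ and the samples is within $0.05+N_0d/\omega=0.1$ of a law under which they are independent. Under that law, $\mathbb E\|A\bar u\|^2=\mathbb E\|A'\|_F^2/d\le\sigma^2/100$, where $A'$ consists of the last $d$ columns of $A$. Under the true law, therefore,
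$$\mathbb E\min\{1,\|A\bar u\|/\sigma\}\le0.2.$$

Reveal $S$ and the test index to the decoder. The two remaining signals are equally likely and at distance 2, so error below 1 requires identifying the sign. Their measurement laws have total variation distance at most $\min\{1,\|A\bar u\|/\sigma\}$. The success probability is at most $(1+0.2)/2=0.6$. ∎

## C. Appendix: Proof of Theorem 3

**Construction.** Since $\alpha<1/2$, we can choose $r,h>0$ with
$$r^2+h^2<1,\qquad\frac{r^2}{r^2+(1+h)^2}\ge\alpha.$$
Let $V\subset\mathbb R^d$ consist of the vectors with exactly $p$ nonzero entries, each equal to $\pm h/\sqrt p$. Then $|V|\le(2d)^p$. Choose vectors $a_\xi\in\mathbb R^q$ of norm $r$, for $\xi\in V$, so that the points $\pm a_\xi$ are at mutual distance at least $r$. By Hoeffding's inequality, scaled random sign vectors achieve this with positive probability for some $q=O(p\log d)$.

Let $L=\lceil e^p\rceil$, and let $u_1,\dots,u_L$ be independent uniform unit vectors in $\mathbb R^d$. The set $S$ consists of
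$$x^{[i]}=(10i,0,u_i)\quad\text{and}\quad(10i,\pm a_\xi,\xi),\qquad1\le i\le L,\ \xi\in V.$$
Let $\mu$ be uniform on the points $x^{[i]}$. Projections break ties lexicographically.

For distinct points with the same $i$, the first $1+q$ coordinates differ by at least $r$ in norm, and the others by at most $1+h$. For different $i$, the corresponding bounds are 10 and 2. This proves the first assertion.

**Which queries return $x^{[i]}$.** We first show that
$$\max_{\xi\in V}\langle w,\xi\rangle\ge h\sqrt{p/d}\,\|w\|\quad\text{for all }w\in\mathbb R^d.\tag{8}$$
Let $t$ be the sum of the $p$ largest magnitudes in $w$, and let $b$ be the $p$-th largest. Split $w$ into its coordinatewise clipping to $[-b,b]$ and the excess. Since $d\ge p^2$, this gives $\|w\|\le b\sqrt d+(t-pb)\le t\sqrt d/p$. The maximum in (8) equals $ht/\sqrt p$, which proves (8).

For a query $(w_0,w_1,w_2)$, choose $\xi$ maximizing $\langle w_2,\xi\rangle$, and choose the sign with $\langle w_1,\pm a_\xi\rangle\ge0$. Since $r^2+h^2<1$, the point $(10i,\pm a_\xi,\xi)$ is strictly closer to the query than $x^{[i]}$ unless
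$$\langle w_2,u_i\rangle>h\sqrt{p/d}\,\|w_2\|.\tag{9}$$
Let $I$ be the test index, and call (9) for $i=I$ a *hit*. For $p\ge2$, an estimate within distance $1/2$ of $x^{[I]}$ is also a hit, so we count the output as one more query. By the spherical cap bound [17], a query independent of $u_I$ hits with probability at most $e^{-h^2p/2}$.

**Bounding the probability of a hit.** Modify the experiment by projecting onto $S\setminus\{x^{[I]}\}$ and replacing any training sample of index $I$ by zero. The original and modified runs agree until such a sample or a hit occurs. Such a sample has probability at most $e^{cp}/L$.

Let $\mathbb P_1$ be the joint law of the instance and the modified run. In this run $A$ is independent of $u_I$, and the queries depend on $u_I$ only through $y$. Let $\mathbb P_0$ be the corresponding law when $u_I$ is replaced by zero in forming $y$. Then
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{\mathbb E\|A(0,0,u_I)\|^2}{2\sigma^2}\le\frac{cp}{2}.$$
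Take $c=h^2/100$. Under $\mathbb P_0$ all queries are independent of $u_I$, so for large $p$,
$$\mathbb P_0[\text{hit}]\le(e^{cp}+1)e^{-h^2p/2}\le e^{-h^2p/4}.$$
Data processing for relative entropy gives
$$\mathbb P_1[\text{hit}]\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0[\text{hit}])}\le0.02+\frac{4\log2}{h^2p}.$$
Adding $e^{cp}/L$ leaves a total below $0.1$ when $p_0$ is large enough. ∎
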